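# Limits of Noise-Stable Tensor RPCA: An $\ell_{2/3}$ Law and a Gap Between the DFT and the DCT

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far exact recovery guarantees for tensor robust PCA (RPCA) under the transformed t-SVD can be extended to noisy data. We use the incoherence and adversarial sparsity assumptions of Qiu et al. (2022). Recovery is called stable if the error is at most a multiple of the noise norm that does not depend on the slice size or the rank.

For every unitary transform, we determine the largest stable corruption level up to an absolute constant, when both the number of corrupted tubes per slice and the number of errors per tube are bounded. It is given by an $\ell_{2/3}$ uncertainty constant of the transform. When only the number of errors per slice is bounded, we determine it up to a square.

The stable level can lie below the level at which uniqueness fails. Let the tube length be a fixed power of two, at least 8. The discrete Fourier transform (DFT) and the discrete cosine transform (DCT) then lose uniqueness at the same level. At relative distance $\epsilon\le1/30$ below it, the minimax noise amplification is $O(\epsilon^{-1/2})$ for the DFT. For the DCT it is $s_r^{\Theta(1/\epsilon)}$ as the rank sum $s_r$ grows, for worst-case multi-ranks. All lower bounds apply to every estimator and use tensors of condition number at most 2.

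## 1. Introduction

Videos and hyperspectral images often become low-rank, slice by slice, once a unitary transform $\Phi$ is applied along their tubes. Tensor RPCA seeks such a tensor $\mathcal L$, of size $n\times n\times q$, from its sum with a sparse tensor $\mathcal S$.

Qiu et al. (2022) treat arbitrary $\Phi$ and adversarial outliers with two alternating projection methods, APT and EAPT. Let $\alpha$ be the outlier fraction, $\mu$ the incoherence, $s_r$ the sum of the multi-rank and $\kappa$ the condition number. Their exact recovery theorem for APT assumes that the *corruption level*
$$\tau=\alpha\mu s_r$$
is $O(1/(\kappa\sqrt q))$. They test the DCT versions of their methods under Gaussian noise and leave a noise analysis to future work.

This paper establishes limits on any such analysis. Given $\mathcal L+\mathcal S+\mathcal E$, we ask for which $\tau$ some estimator has error at most $C\|\mathcal E\|_F$, with $C$ independent of $n$ and $s_r$. For matrices and for the DFT, this is possible at every level below the uniqueness threshold. For other transforms it need not be, as Table 1 shows.

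*Table 1. Three transforms with the same uniqueness threshold. The last column is for fixed $q$ and growing $s_r$.*

| transform | uniqueness threshold | stability threshold | amplification at $\tau=(1-\epsilon)q/4$ |
|---|---|---|---|
| DFT | $q/4$ | $q/4$ | at most $\epsilon^{-1/2}$ |
| DCT, $q\ge8$ a power of two | $q/4$ | in $[q/8,\ 29q/120]$ | $s_r^{\Theta(1/\epsilon)}$ if $\epsilon\le1/30$ |
| half-sample shift | $q/4$ | at most $243$ | polynomial in $s_r$ if $\tau>243$ |

Our contributions are the following.

- We construct pairs of well-conditioned instances with nearly identical observations. They are built from *cascades* of outliers at many scales.
- We prove a converse that matches up to an absolute constant for every unitary transform, when corrupted tubes per slice and errors per tube are bounded separately. Under slice sparsity alone, the two bounds agree up to a square.
- We show that amplification is at most polynomial in $s_r$ below the uniqueness threshold. For the DCT in Table 1, the degree is of order exactly $1/\epsilon$.

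Our upper bounds on the error are information-theoretic. We make no claim about running time.

**Notations.** Tensors and $\Phi$ are over one field $\mathbb F\in\{\mathbb R,\mathbb C\}$. Upper bounds over $\mathbb C$ also cover real tensors. Tube coordinates run from $0$ to $q-1$. We write $\hat v=\Phi v$, $\|v\|_p=(\sum|v_c|^p)^{1/p}$, and $\|v\|_0$ for the support size. The entrywise product of two vectors is $\omega v$, and $\|\Phi\|_\infty=\max|\Phi_{ct}|$.

## 2. Preliminaries

Apply $\Phi$ to every tube $\mathcal X_{ij}=\mathcal X(i,j,:)$, and let $X_c$ be the resulting frontal slice at *frequency* $c$. The multi-rank of $\mathcal L$ is $\boldsymbol r=(\operatorname{rank}L_c)_c$, and $s_r=\sum_cr_c$. The condition number $\kappa$ is the ratio of the largest to the smallest nonzero singular value over all slices $L_c$.

**Definition 2.1.** Let $P_c,Q_c$ be the orthogonal projectors onto the column and row spaces of $L_c$.

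- $\mathcal L$ is *$\nu$-incoherent* if $\sum_cP_c(i,i)\le\nu$ and $\sum_cQ_c(i,i)\le\nu$ for all $i$.
- $\mathcal S$ is *$d$-sparse* if each horizontal and each lateral slice has at most $d$ nonzero entries.
- $\mathcal S$ is *$(d,w)$-sparse* if each such slice has at most $d/w$ nonzero tubes, and each tube has at most $w$ nonzero entries. This implies $d$-sparsity.

The first two conditions are Assumptions 5.1 and 5.2 of Qiu et al., with $\nu=\mu s_r/(nq)$ and $d=\alpha nq$. Thus $\tau=d\nu$. A *model* is the set of pairs $(\mathcal L,\mathcal S)$ that satisfy them for given $n,\nu,d$ and a given bound $\boldsymbol r$ on the multi-rank.

**Definition 2.2.** The *noise amplification* $A(\tau,s)$ is the supremum of
$$\frac{\|\mathcal L-\mathcal L'\|_F}{\|(\mathcal L+\mathcal S)-(\mathcal L'+\mathcal S')\|_F}\tag{1}$$
over two pairs with $\mathcal L\ne\mathcal L'$ in a common model having $d\nu\le\tau$ and $s_r\le s$. The *stability threshold* is
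$$\tau^*=\sup\{\tau:\ \sup_sA(\tau,s)<\infty\}.$$
We define $A_w$ and $\tau_w^*$ in the same way using $(d,w)$-sparsity.

This is a minimax quantity. Suppose (1) has supremum $a$ on a model. Then the minimax error under noise $\|\mathcal E\|_F\le\delta$ lies between $a\delta$ and $2a\delta$. For the upper bound, output any pair consistent with the data. For the lower bound, rescale two pairs so that their sums are at distance $2\delta$, and observe the midpoint.

**Definition 2.3.** The *support* and *$\ell_{2/3}$ uncertainty constants* of $\Phi$ are
$$u=\min_{v\ne0}\|v\|_0\|\hat v\|_0,\qquad K_k=\sup_{\omega\in(0,\infty)^q}\ \min_{0<\|v\|_0\le k}\frac{\|\omega\hat v\|_{2/3}}{\|\omega\hat v\|_2}.$$

Both lie in $[1,q]$, and $K_k=1$ for $k\ge q$. The weights $\omega$ appear because rescaling a frequency changes neither rank nor incoherence.

## 3. Related Work

Lu et al. (2020) and Lu (2021) prove exact recovery by convex optimization for randomly located outliers. For deterministic outliers, Shen et al. (2020) give sufficient conditions under the DFT. Wu (2025) and Feng et al. (2025) analyze scaled gradient descent. These recovery theorems give sufficient conditions for noiseless data. The tube-wise model of Cai et al. (2026) is our case $w=q$.

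For noisy matrices with random outliers, Zhou et al. (2010) obtain error $O(n\delta)$ and suggest that the factor $n$ might be removable. Hsu et al. (2011) allow deterministic outliers. Agarwal et al. (2012), and Wang et al. (2020) for the t-SVD, give minimax bounds under a bound on the entries of the low-rank part. That assumption permits ambiguity even without noise, whereas our instability occurs in models where the decomposition is unique. Proposition 5.4 below adapts a matrix estimate of the kind used by Yi et al. (2016).

The support uncertainty principle goes back to Donoho and Stark (1989), who show $u=q$ for the DFT. Bandeira et al. (2018) give robust versions in terms of $\ell_1/\ell_2$ ratios. Garcia et al. (2018) treat cosine transforms of prime modulus. We know of no earlier work linking the stability of tensor RPCA to $\ell_{2/3}$.

Our calculation of $u$ for the DCT combines Galois symmetry with the covering argument of Meshulam (1992). Passing a cost along an exponentially growing hierarchy, as our cascades do, resembles the "Ponzi schemes" on nonamenable spaces of Block and Weinberger (1992).

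## 4. Cascades of Outliers

We first reduce the construction of hard instances to a matching problem (Section 4.1), and then solve that problem for an arbitrary transform (Section 4.2). All proofs are in Appendix A.

### 4.1. From Matchings to Tensors

For $x,y>0$,
$$\begin{pmatrix}x&0\\0&y\end{pmatrix}=\frac12\begin{pmatrix}x&\sqrt{xy}\\\sqrt{xy}&y\end{pmatrix}+\frac12\begin{pmatrix}x&-\sqrt{xy}\\-\sqrt{xy}&y\end{pmatrix}.$$
Both summands have rank one, and their column projectors have diagonal $(x,y)/(x+y)$. So a small entry uses little of the incoherence budget when it is paired with a large one. A tube may choose a different partner at each frequency.

**Definition 4.1.** A *cascade* has finitely many classes $j$, each with a vector $v_j\in\mathbb F^q$ and a multiplicity $N_j\ge1$. At each frequency $c$ with $\hat v_j(c)\ne0$, class $j$ owns $N_j$ *items* of magnitude $|\hat v_j(c)|$. Every item is treated in one of three ways.

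- It is *paired* with one item of the same frequency from another class. An item of magnitude $x$ paired with one of magnitude $y$ is charged $x/(x+y)$.
- It is left *single* and charged $1/2$.
- It is *discarded* and charged $0$.

The *load* of class $j$ is its total charge divided by $N_j$. The *size* of the cascade is $N=\sum N_j$. The *energy* of a set of items is the sum of their squared magnitudes. The *gain* is the square root of the ratio of undiscarded to discarded energy.

**Proposition 4.2.** *Suppose a cascade has $k$-sparse vectors, size $N$, loads at most $\Lambda$ and gain $G\in(0,\infty]$. Let $\tau>k\Lambda/2$ and let $m\ge2$ be even. Then there are two pairs in a model with*
$$n=2mN,\qquad d=mk/2,\qquad\nu=\tau/d,\qquad s_r\le qN$$
*for which (1) equals $G$. The two low-rank tensors have the same multi-rank and $\kappa\le2$. If $k=2w$, the outliers can be taken $(d,w)$-sparse.*

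Taking $m$ large makes the rank an arbitrarily small fraction of $n$. For real $\Phi$, the examples can be made symmetric, as in the analysis of Qiu et al. Replacing each slice $Y$ by $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ doubles $n$ and $s_r$ and preserves $d,\nu,\kappa$ and (1).

### 4.2. A Cascade for Every Transform

The exponent $2/3$ arises as follows. To be charged only $\lambda_c$, an item of magnitude $b_c$ needs a partner of magnitude about $b_c/\lambda_c$. The least energy that one tube demands from its partners is therefore about
$$\min\Big\{\sum_cb_c^2/\lambda_c^2:\ \sum_c\lambda_c=\Lambda\Big\}=\|b\|_{2/3}^2/\Lambda^2 .$$
The same tube can supply energy about $\|b\|_2^2$ to other tubes. The next result shows that supply and demand can be balanced at all frequencies and almost all scales at once.

**Proposition 4.3.** *For every unitary $\Phi$ and $k\ge1$ there is $\gamma>1$ with the following property. For all large integers $p$, some cascade has $k$-sparse vectors, loads at most $9K_k$, size $O((16\gamma)^p)$ and gain $\Omega(\gamma^{p/2})$. The implied constants depend only on $\Phi$ and $k$.*

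## 5. Theoretical Guarantees

Throughout this section $\Phi$ is an arbitrary unitary matrix. The main theorem says that cascades are optimal up to a constant for $(d,w)$-sparse outliers.

**Theorem 5.1** (The $\ell_{2/3}$ law)**.** *For every $1\le w\le q$,*
$$\frac{wK_{2w}}{48}\le\tau_w^*\le9\,wK_{2w}.$$
*If $\tau>9wK_{2w}$, then $A_w(\tau,s)\ge s^a$ for some $a>0$ and all large $s$, even when restricted to $\kappa\le2$.*

Under slice sparsity alone, the adversary may mix tubes with different numbers of errors. Our two bounds do not match in general in that model.

**Theorem 5.2.** *Let $h=\max_k\min\{k,K_k\}$. Then*
$$\frac h{51}\le\tau^*\le\frac92\min_kkK_k\le9h^2.$$
*If $\tau>\frac92\min_kkK_k$, then $A(\tau,s)\ge s^a$ for some $a>0$ and all large $s$, even when restricted to $\kappa\le2$.*

The next theorem bounds the instability. It also implies that $u/4$ is the uniqueness threshold.

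**Theorem 5.3** (Polynomial amplification)**.** *There is $C=C(\Phi)$ such that, for $0<\epsilon<1$ and $s\ge1$,*
$$A\big((1-\epsilon)u/4,\ s\big)\le(48s/\epsilon)^{C/\epsilon}.$$
*If $\tau>u/4$ and $s\ge q$, then $A(\tau,s)=\infty$.*

For transforms with small entries, a simpler estimate is available.

**Proposition 5.4.** *If $4\tau\|\Phi\|_\infty^2<1$, then $A(\tau,s)\le(1-4\tau\|\Phi\|_\infty^2)^{-1/2}$.*

For matrices ($q=1$), both thresholds are therefore $1/4$.

## 6. Examples

### 6.1. The DFT and the DCT

The DCT is the type-II transform
$$\Phi_{ct}=\beta_c\cos\frac{\pi c(2t+1)}{2q},\qquad\beta_0=\sqrt{1/q},\qquad\beta_c=\sqrt{2/q}\quad(c\ge1).$$

**Theorem 6.1.** *Let $q\ge8$ be a power of two. Both the DFT and the DCT have $u=q$. Let $0<\epsilon\le1/30$ and $\tau=(1-\epsilon)q/4$. For the DFT, $A(\tau,s)\le\epsilon^{-1/2}$ for all $s$. For the DCT,*
$$\frac1{44\epsilon}-\frac12\le\liminf_{s\to\infty}\frac{\log A(\tau,s)}{\log s}\le\limsup_{s\to\infty}\frac{\log A(\tau,s)}{\log s}\le\frac{C(q)}\epsilon .$$
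*The lower bound uses real tensors with $\kappa\le2$ and at most one outlier per tube.*

The effect persists under Gaussian noise. Take $m=2$ in Proposition 4.2, and rescale so that the two observations are at distance $\sigma$. With independent $N(0,\sigma^2)$ noise, their distributions have total variation distance below $1/2$. On one of the two instances, every estimator then has error $\Omega(\sigma n^{1/(44\epsilon)-1/2})$ with probability at least $1/4$. For fixed $q$ and $\epsilon<1/66$, this eventually exceeds the norm of the whole noise tensor, which is about $\sigma n\sqrt q$.

### 6.2. Larger Gaps

For the DCT the two thresholds differ by a constant factor. They can differ by a factor of order $q$.

**Proposition 6.2** (Half-sample shift)**.** *For $q\ge2$, the matrix $\Phi_{ct}=\big(q\sin\frac{\pi(c-t+1/2)}q\big)^{-1}$ is orthogonal. It has $u=q$ and $K_2\le27$. Hence $\tau^*\le243$.*

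With one outlier per tube, every order of magnitude between $1$ and $q$ occurs.

**Proposition 6.3.** *Let $q\ge8$ be a power of two, and let $W$ be the normalized symmetric Walsh–Hadamard matrix. For $0\le\phi\le\pi/4$, the unitary matrix $\Phi=\cos\phi\,I+\mathrm i\sin\phi\,W$ has $\tau_1^*=\Theta(1+q\phi)$, with absolute constants.*

At $\phi=q^{-1/2}$, each column of $\Phi$ has $\ell_1$ norm at most 2, and yet $\tau_1^*$ is of order $\sqrt q$. So an $\ell_1/\ell_2$ ratio cannot replace $K_k$ in Theorem 5.1.

## 7. Conclusion

Under the assumptions of Qiu et al., uniqueness does not imply stability. No noise analysis of APT, EAPT or any other method can give a constant independent of size and rank beyond $\tau=\frac92\min_kkK_k$. For $(d,w)$-sparse outliers, the corresponding limit is sharp up to an absolute constant. We leave open the exact order of $\tau^*$ under slice sparsity alone, and whether efficient algorithms reach these thresholds.

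## References

Agarwal, A., Negahban, S., and Wainwright, M. J. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 40, 2012.

Bandeira, A. S., Lewis, M. E., and Mixon, D. G. Discrete uncertainty principles and sparse signal processing. *Journal of Fourier Analysis and Applications*, 24, 2018.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Block, J. and Weinberger, S. Aperiodic tilings, positive scalar curvature, and amenability of spaces. *Journal of the AMS*, 5, 1992.

Cai, H., Huang, L., Qin, J., and Wu, C. Robust low-tubal-rank tensor completion under cross-concentrated sampling. arXiv:2608.03928, 2026.

Donoho, D. L. and Stark, P. B. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49, 1989.

Feng, L., Zhu, C., Liu, Y., Ravishankar, S., and Huang, L. Learnable scaled gradient descent for guaranteed robust tensor PCA. arXiv:2501.04565, 2025.

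Garcia, S. R., Karaali, G., and Katz, D. J. An improved uncertainty principle for functions with symmetry. arXiv:1807.07648, 2018.

Horn, A. Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics*, 76, 1954.

Hsu, D., Kakade, S. M., and Zhang, T. Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 57, 2011.

Lu, C. Transforms based tensor robust PCA: Corrupted low-rank tensors recovery via convex optimization. In *ICCV*, 2021.

Lu, C., Feng, J., Chen, Y., Liu, W., Lin, Z., and Yan, S. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE TPAMI*, 42, 2020.

Meshulam, R. An uncertainty inequality for groups of order $pq$. *European Journal of Combinatorics*, 13, 1992.

Qiu, H., Wang, Y., Tang, S., Meng, D., and Yao, Q. Fast and provable nonconvex tensor RPCA. In *ICML*, 2022.

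Shen, B., Zhang, Y., and Kong, Z. Robust tensor principal component analysis: Exact recovery via deterministic model. arXiv:2008.02211, 2020.

Wang, A., Jin, Z., and Tang, G. Robust tensor decomposition via t-SVD: Near-optimal statistical guarantee and scalable algorithms. *Signal Processing*, 167, 2020.

Wu, T. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696, 2025.

Yi, X., Park, D., Chen, Y., and Caramanis, C. Fast algorithms for robust PCA via gradient descent. In *NIPS*, 2016.

Zhou, Z., Li, X., Wright, J., Candès, E., and Ma, Y. Stable principal component pursuit. In *ISIT*, 2010.

## A. Proofs

Sections A.1 and A.2 construct the hard instances. Sections A.3 and A.4 prove the upper bounds on the amplification, and Section A.5 treats the examples. We use two standard facts.

- Every real symmetric matrix is orthogonally similar to one with constant diagonal (Horn, 1954).
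- For $0\le\theta\le1$, the map $M\mapsto M^\theta$ preserves the order of positive semidefinite matrices, and $M\mapsto M^{-\theta}$ reverses the order of positive definite ones (Bhatia, 1997, Chapter V).

### A.1. Proof of Proposition 4.2

Take two copies of the cascade, with separate classes, and pair each single item with its copy. Loads and gain are unchanged, and every undiscarded item is now paired.

Let $\mathcal X$ be the $2N\times2N\times q$ diagonal tensor containing each tube $v_j$ exactly $N_j$ times. For each $(j,c)$ with $\hat v_j(c)\ne0$, assign to the items $a$ a real orthonormal basis $\{o_a\}$ of the $N_j$ coordinates of class $j$. Choose it so that $\sum_a\operatorname{charge}(a)\,o_ao_a^T$ has constant diagonal on these coordinates. Then
$$X_c=\sum_a\sigma_ax_a\,o_ao_a^T,$$
where $a$ ranges over the items at frequency $c$, $x_a$ is the magnitude, and $|\sigma_a|=1$.

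For a pair $\{a,b\}$ and a large number $M$, put
$$f_\pm=\frac{\sigma_a\sqrt{x_a}\,o_a\pm\sigma_b\sqrt{x_b}\,o_b}{\sqrt{x_a+x_b}},\qquad g_\pm=\frac{\sqrt{x_a}\,o_a\pm\sqrt{x_b}\,o_b}{\sqrt{x_a+x_b}},\qquad t=\frac{x_a+x_b}{4M},$$
$$B_\pm=M(f_+\pm tf_-)(g_-\pm tg_+)^T.$$
Expanding gives
$$B_+-B_-=2Mt\,(f_+g_+^T+f_-g_-^T)=\sigma_ax_ao_ao_a^T+\sigma_bx_bo_bo_b^T.$$
Let $L_c$ and $L'_c$ be the sums of $B_+$ and of $B_-$ over the pairs at frequency $c$. Then $\|\mathcal L-\mathcal L'\|_F^2$ is the undiscarded energy, and $\|\mathcal L-\mathcal L'-\mathcal X\|_F^2$ is the discarded energy.

Different pairs at one frequency act on orthogonal planes. For large $M$, both $L_c$ and $L_c'$ therefore have rank equal to the number of pairs, which is at most $N$. Their nonzero singular values are $M(1+o(1))$. Their column and row projectors tend to $\sum f_+f_+^H$ and $\sum g_-g_-^T$.

Paired vectors $o_a,o_b$ have disjoint supports, so both limits have the same diagonal as $\sum_a\operatorname{charge}(a)o_ao_a^T$. Summed over $c$, this diagonal equals the load of class $j$ on the coordinates of that class. Hence both tensors are $(\Lambda+o(1))$-incoherent.

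Now replace every slice $Y$ of $\mathcal L,\mathcal L',\mathcal X$ by $Y\otimes\mathbf 1\mathbf 1^T/m$, where $\mathbf 1\in\mathbb R^m$. This preserves the nonzero singular values and divides the projector diagonals by $m$. Since $\nu>\Lambda/m$, the tensors are $\nu$-incoherent with $\kappa\le2$ for large $M$.

The new $\mathcal X$ is block diagonal, with $m\times m$ blocks of $k$-sparse tubes. Color the blocks like a checkerboard, and write $\mathcal X=\mathcal S'-\mathcal S$ with each term supported on one color. Both terms are $d$-sparse. If $k=2w$, we may instead split each tube into two $w$-sparse parts, which makes both terms $(d,w)$-sparse. In either case (1) equals $G$. $\square$

### A.2. Proof of Proposition 4.3

Write $K=K_k$. A *gadget* is a triple $(v,F,\lambda)$ consisting of a $k$-sparse unit vector $v$, a set $F$ of at most $\lceil2K\rceil$ frequencies, and numbers $\lambda_c\ge1/q$ with $\sum\lambda_c\le5K+1$. Its *supply* and *demand* are the vectors
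$$x_c=|\hat v_c|^2\,\mathbf 1_{c\in F},\qquad y_c=|\hat v_c|^2\lambda_c^{-2}\,\mathbf 1_{c\notin F}.$$

**(i) Every weight vector admits a gadget with surplus.** Given $\omega>0$, choose $v$ such that $b=|\omega\hat v|$ satisfies $\|b\|_{2/3}\le K\|b\|_2$. Put $\beta=\sum b_c^{2/3}$, so that $\beta^3\le K^2\|b\|_2^2$. Let $F$ index the $\min(q,\lceil2K\rceil)$ largest entries of $b$, and set $\lambda_c=1/q+5Kb_c^{2/3}/\beta$.

For $c\notin F$ we have $b_c^{2/3}\le\beta/(2K)$, as in Stechkin's tail estimate. Therefore
$$\sum_{c\notin F}b_c^2\le\frac{\beta^3}{4K^2}\le\frac{\|b\|_2^2}4,\qquad\sum_c\frac{b_c^2}{\lambda_c^2}\le\frac{\beta^3}{25K^2}\le\frac{\|b\|_2^2}{25}.$$
Since $3/4>18/25$, we get $\sum_c\omega_c^2(x_c-18y_c)>0$.

**(ii) Some mixture covers its demand at every frequency.** The vectors $x-18y$ form a compact set. Suppose their convex hull missed $[0,\infty)^q$. Strict separation would give a nonnegative linear functional that is negative on the hull. By compactness it can be perturbed to have positive coefficients, contradicting (i).

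Hence there are finitely many gadgets $g$ and numbers $\pi_g>0$ with
$$\sum_g\pi_gx_c^g\ge18\sum_g\pi_gy_c^g\quad\text{for all }c.\tag{2}$$

**(iii) Rounding.** Whenever $\hat v_c^g\ne0$, define an integer $a_{gc}$ by
$$2^{a_{gc}}\le|\hat v_c^g|<2^{a_{gc}+1}\ \ (c\in F_g),\qquad2^{a_{gc}-1}<|\hat v_c^g|/\lambda_c^g\le2^{a_{gc}}\ \ (c\notin F_g).$$
Omitting the terms with $\hat v^g_c=0$, (2) gives
$$\sum_{g:\,c\in F_g}\pi_g4^{a_{gc}}\ge\frac98\sum_{g:\,c\notin F_g}\pi_g4^{a_{gc}}.\tag{3}$$
Choose an integer $B\ge1$ bounding all $|a_{gc}|$, and $\gamma>1$ with $\gamma^{2B+1}\le9/8$. Multiply all $\pi_g$ by one large number so that $\lceil z\rceil\le\gamma z$ for every $z\ge\min_g\pi_g$.

**(iv) The cascade.** Let $p\ge2B$ and $\rho_\ell=\gamma^{p-|\ell-p|}$. For each level $0\le\ell\le2p$, give class $(g,\ell)$ the vector $2^{-\ell}v^g$ and the multiplicity $\lceil\pi_g4^\ell\rho_\ell\rceil$.

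Call its items at frequency $c$ *suppliers* if $c\in F_g$ and *consumers* otherwise, and give them the *grade* $\ell-a_{gc}$. A supplier of grade $i$ has magnitude at least $2^{-i}$. A consumer of grade $i$ has magnitude at most $\lambda_c^g2^{-i}$.

Fix $c$ and a grade $i\in[B,2p-B]$. The number of suppliers is at least $4^i\rho_i\gamma^{-B}$ times the left sum in (3). The number of consumers is at most $4^i\rho_i\gamma^{B+1}$ times the right sum. So each of these consumers can be paired with its own supplier of the same grade, necessarily from a different class. Discard the consumers of all other grades, and leave the unused suppliers single.

Each consumer is charged at most $\lambda_c^g$ and each supplier at most $1$. Every load is thus at most $(2K+1)+(5K+1)\le9K$.

Discarded items lie at levels $\ell<2B$ or $\ell>2p-2B$. Level $\ell$ has energy $\Theta(\rho_\ell)$, so the discarded energy is $O(1)$. Level $p$ is kept entirely and has energy $\Omega(\gamma^p)$. Finally, the size is $O(16^p\gamma^p)$. $\square$

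### A.3. Proofs of Theorems 5.1 and 5.2 and Proposition 5.4

In this section and the next, fix two pairs in one model and put
$$\mathcal Z=\mathcal L-\mathcal L',\qquad\mathcal X=\mathcal S'-\mathcal S,\qquad\mathcal E=\mathcal Z-\mathcal X.$$
The ratio (1) is $\|\mathcal Z\|_F/\|\mathcal E\|_F$, and $\mathcal X$ is $2d$-sparse. Let $P_c$ project onto the column space of $L_c$, and $Q_c$ onto the row space of $L_c'$. Then
$$(I-P_c)Z_c(I-Q_c)=0.\tag{4}$$
For $\omega>0$ write $\|\mathcal Y\|_\omega^2=\sum_c\omega_c^2\|Y_c\|_F^2$. This norm is equivalent to the Frobenius norm, with constants depending only on $\omega$.

#### A.3.1. Basic Lemmas

**Lemma A.1.** *There are $\xi_j,\zeta_i\ge0$ with $\sum\xi_j+\sum\zeta_i=\|\mathcal Z\|_\omega^2$ such that $\|\omega\hat{\mathcal Z}_{ij}\|_1^2\le2\nu(\xi_j+\zeta_i)$ for all $i,j$.*

*Proof.* By (4), $Z_c=P_cZ_c+(I-P_c)Z_cQ_c$. Hence
$$|Z_c(i,j)|\le\sqrt{P_c(i,i)}\,\|P_cZ_ce_j\|_2+\sqrt{Q_c(j,j)}\,\|e_i^T(I-P_c)Z_c\|_2.$$
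Multiply by $\omega_c$, sum over $c$ and apply Cauchy–Schwarz. This gives the claim with $\xi_j=\sum_c\omega_c^2\|P_cZ_ce_j\|_2^2$ and $\zeta_i=\sum_c\omega_c^2\|e_i^T(I-P_c)Z_c\|_2^2$. $\square$

The next lemma extends the supply and demand constraint of Section 4.2 from matchings to arbitrary sparse matrices.

**Lemma A.2.** *Let $X$ be a matrix supported on a bipartite graph $i\sim j$ of maximum degree at most $\Delta$. Let $P,Q$ be orthogonal projectors and $\eta>0$. Put*
$$\lambda_i=\Delta P(i,i)+\sum_{j\sim i}Q(j,j)+\eta,\qquad\lambda_j'=\Delta Q(j,j)+\sum_{i\sim j}P(i,i)+\eta.$$
*Then*
$$\Big(\sum_{i,j}\frac{|X(i,j)|^2}{\lambda_i\lambda_j'}\Big)^{1/2}\le12\|X\|_F+\frac2\eta\|(I-P)X(I-Q)\|_F.$$

*Proof.* Let $D=\operatorname{diag}(\lambda_i^{-1/2})$, $D'=\operatorname{diag}((\lambda_j')^{-1/2})$ and $Y=DXD'$. For any matrix $B$ and any vector $x$ supported on a set $J$, we have $\|Bx\|_2^2\le\|x\|_2^2\sum_{i\in J}\|Be_i\|_2^2$. Applying this to each column or each row gives
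$$\|PDY\|_F,\ \|YD'Q\|_F\le\|Y\|_F,\qquad\|PXD'\|_F,\ \|DXQ\|_F\le\|X\|_F.\tag{5}$$

Let $\Pi$ and $\Pi'$ be the spectral projectors of $DPD$ and $D'QD'$ for the interval $[0,4]$. Since $I-\Pi\preceq DPD/4$, (5) yields $\|(I-\Pi)Y\|_F^2\le\|Y\|_F^2/4$. The same bound holds for $Y(I-\Pi')$. Thus
$$\|Y\|_F\le\sqrt2\,\|\Pi Y\Pi'\|_F.$$

The operator norms of $\Pi DP$ and $QD'\Pi'$ are at most $2$. Substitute
$$X=PX+XQ-PXQ+(I-P)X(I-Q)$$
into $\Pi DXD'\Pi'$ and use (5). The result is
$$\|\Pi Y\Pi'\|_F\le(2+2+4)\|X\|_F+\eta^{-1}\|(I-P)X(I-Q)\|_F.$$
The claim follows because $8\sqrt2<12$. $\square$

**Lemma A.3.** *If $\mathcal X$ has at most $\Delta$ nonzero tubes in each horizontal and lateral slice, then for every $\eta>0$,*
$$\Big(\sum_{i,j}\|\omega\hat{\mathcal X}_{ij}\|_{2/3}^2\Big)^{1/2}\le(2\Delta\nu+q\eta)\Big(12\|\mathcal X\|_\omega+\frac2\eta\|\mathcal E\|_\omega\Big).$$

*Proof.* Apply Lemma A.2 at each frequency, always with the graph of nonzero tubes. By (4), $\|(I-P_c)X_c(I-Q_c)\|_F\le\|E_c\|_F$. By incoherence, $\sum_c\lambda_{c,i}$ and $\sum_c\lambda'_{c,j}$ are at most $2\Delta\nu+q\eta$. Hölder's inequality with three equal exponents gives
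$$\|b\|_{2/3}^2\le\Big(\sum_c\frac{|b_c|^2}{\lambda_{c,i}\lambda_{c,j}'}\Big)\Big(\sum_c\lambda_{c,i}\Big)\Big(\sum_c\lambda_{c,j}'\Big).$$
Take $b=\omega\hat{\mathcal X}_{ij}$, sum over $i,j$, and use Minkowski's inequality over $c$. $\square$

#### A.3.2. Proof of Theorem 5.1

Propositions 4.2 and 4.3 with $k=2w$ give the upper bound on $\tau_w^*$. Taking $p$ as large as the constraint $qN\le s$ allows gives the polynomial growth.

Now let $\tau<wK_{2w}/48$. The tubes of $\mathcal X$ are $2w$-sparse, and we may take $\Delta=2d/w$. Choose $\omega$, $\eta$ and $K'>12(4\tau/w+q\eta)$ such that $\|\omega\hat v\|_{2/3}\ge K'\|\omega\hat v\|_2$ for all $2w$-sparse $v$. These choices depend only on $\Phi,w,\tau$.

The left side of Lemma A.3 is then at least $K'\|\mathcal X\|_\omega$. Rearranging gives $\|\mathcal X\|_\omega\le C\|\mathcal E\|_\omega$ with $C=C(\Phi,w,\tau)$. Since $\mathcal Z=\mathcal X+\mathcal E$, the amplification is bounded. $\square$

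#### A.3.3. Proof of Theorem 5.2

Propositions 4.2 and 4.3 give $\tau^*\le\frac92kK_k$ for every $k$, with polynomial growth above that level. For $k=\lfloor h\rfloor+1\le2h$, the definition of $h$ forces $K_k\le h$. This gives the bound $9h^2$.

Now let $\tau\le\min(k,K_k)/51$. Write $\mathcal X=\mathcal X^{(1)}+\mathcal X^{(2)}$, where $\mathcal X^{(1)}$ contains the $k$-sparse tubes and $\mathcal X^{(2)}$ the others. Apply Lemma A.3 to $\mathcal X$ with $\Delta=2d$, keeping only the $k$-sparse tubes on the left. Since $48/51<0.95$, suitable $\omega$ and $\eta$ give
$$\|\mathcal X^{(1)}\|_\omega\le0.95\|\mathcal X\|_\omega+C\|\mathcal E\|_\omega.$$

Each slice has at most $2d/k$ tubes of $\mathcal X^{(2)}$. By Lemma A.1, the restriction of $\mathcal Z$ to these tubes has squared norm at most $(4\tau/k)\|\mathcal Z\|_\omega^2$. Therefore
$$\|\mathcal X^{(2)}\|_\omega\le0.29\|\mathcal X\|_\omega+2\|\mathcal E\|_\omega.$$
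The two parts are orthogonal and $0.95^2+0.29^2<1$. Hence $\|\mathcal X\|_\omega\le C'\|\mathcal E\|_\omega$ with $C'=C'(\Phi,k)$. $\square$

#### A.3.4. Proof of Proposition 5.4

Take $\omega=\mathbf 1$ in Lemma A.1. Every entry satisfies
$$|\mathcal Z(i,j,t)|^2\le\|\Phi\|_\infty^2\|\hat{\mathcal Z}_{ij}\|_1^2\le2\nu\|\Phi\|_\infty^2(\xi_j+\zeta_i).$$
The sum over the support of $\mathcal X$ is at most $4\tau\|\Phi\|_\infty^2\|\mathcal Z\|_F^2$. Off that support $\mathcal Z=\mathcal E$. Thus $(1-4\tau\|\Phi\|_\infty^2)\|\mathcal Z\|_F^2\le\|\mathcal E\|_F^2$. $\square$

### A.4. Proof of Theorem 5.3

We bound a sum of small powers of the singular values of $\mathcal Z$ in two ways. Incoherence bounds it from above (Lemma A.4), and the support uncertainty principle bounds it from below (Lemma A.5).

**Lemma A.4.** *If $P,Q$ are orthogonal projectors, $(I-P)Z(I-Q)=0$ and $\theta>0$, then*
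$$\operatorname{tr}(ZZ^H)^\theta\le\operatorname{tr}\big[P(ZZ^H)^\theta\big]+\operatorname{tr}\big[Q(Z^HZ)^\theta\big].$$

*Proof.* Take a compact SVD $Z=U\Sigma V^H$. The matrices $B_1=U^H(I-P)U$ and $B_2=V^H(I-Q)V$ are positive semidefinite contractions with $B_1\Sigma B_2=0$. We must show $\operatorname{tr}[(B_1+B_2)\Sigma^{2\theta}]\le\operatorname{tr}\Sigma^{2\theta}$.

In the range of each $B_i$, choose an orthonormal basis diagonalizing the compression of $\Sigma$. As $a$ runs through both bases, the vectors $y_a=\Sigma^{1/2}a/\|\Sigma^{1/2}a\|_2$ are orthonormal. Chebyshev's sum inequality gives
$$a^H\Sigma^{2\theta}a\le\frac{a^H\Sigma^{1+2\theta}a}{a^H\Sigma a}=y_a^H\Sigma^{2\theta}y_a.$$
Therefore $\operatorname{tr}[(B_1+B_2)\Sigma^{2\theta}]\le\sum_aa^H\Sigma^{2\theta}a\le\operatorname{tr}\Sigma^{2\theta}$. $\square$

**Lemma A.5.** *There is $C_0=C_0(\Phi)$ with the following property. For any finite nonempty family of nonzero vectors $v_j$, put*
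$$z_c=\sum_j|\hat v_j(c)|^2,\qquad R_c=\sum_j\frac{|\hat v_j(c)|^2}{\|v_j\|_0},\qquad R=\sum_cR_c.$$
*Then, for $0<\theta\le1$,*
$$\sum_cz_c\,(R_c+e^{-1/\theta}R)^{\theta-1}\ge(1-C_0\theta)\,uR^\theta.\tag{6}$$

*Proof.* By homogeneity assume $R=1$. Let $R_{k,c}$ be the part of $R_c$ coming from vectors with $\|v_j\|_0=k$, and let $\pi_k=\sum_cR_{k,c}$. Thus $\sum_k\pi_k=1$ and $z_c=\sum_kkR_{k,c}$.

The convex hull of the vectors $(|\hat v_c|^2)_c$, over $k$-sparse unit vectors $v$, is compact. On it the $\lceil u/k\rceil$-th largest coordinate is continuous and positive. So there is $\gamma=\gamma(\Phi)>0$ such that, for each $k$, at least $u/k$ frequencies satisfy $R_{k,c}\ge\gamma\pi_k$.

Suppose no $C_0$ works, and take counterexamples for $C_0=1,2,\dots$. Along this sequence $\theta\to0$. Pass to a subsequence on which all $\pi_k$ and all $\pi_k^\theta$ converge. Let $k$ be the least index with $\pi_k^\theta\to1$; one exists because $\sum\pi_k=1$. Put
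$$\eta=\pi_k^{-1}\Big(e^{-1/\theta}+\sum_{k'<k}\pi_{k'}\Big).$$
By the choice of $k$, $\eta$ is exponentially small in $1/\theta$.

We have $z_c\ge k(R_c+e^{-1/\theta}-\eta\pi_k)$. Hence at least $u/k$ terms of (6) are each at least
$$k(1-\eta/\gamma)(\gamma\pi_k)^\theta.$$
If $\lim\pi_k>0$, the sum is at least $(1-O(\theta))u$ with a constant fixed along the sequence. This contradicts $C_0\to\infty$.

If $\pi_k\to0$, those terms are still at least $k-o(1)$. Some frequency has $R_c\ge1/q$, and vectors of support size at most $k$ contribute only $o(1)$ to it. Its term is therefore at least $k+1-o(1)$. The whole sum is at least $u+1-o(1)$, which is again a contradiction. $\square$

*Proof of Theorem 5.3.* Let $d\nu\le(1-\epsilon)u/4$, $\delta>\|\mathcal E\|_F$, $0<\theta\le1/2$ and $b=\delta^2/\theta$. Put
$$T=\sum_c\operatorname{tr}(Z_cZ_c^H)^\theta.$$
Define $z_{ic},R_{ic},R_i$ as in Lemma A.5 from the nonzero tubes in row $i$ of $\mathcal X$, with value zero if there are none.

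Cauchy–Schwarz in each column, with weights $\|\mathcal X_{ij}\|_0$, gives $X_cX_c^H\preceq2d\operatorname{diag}_i(R_{ic})$. Hence
$$Z_cZ_c^H\preceq(1+\theta)X_cX_c^H+(1+\theta^{-1})E_cE_c^H\preceq\Gamma_c:=(1+\theta)\operatorname{diag}_i(2dR_{ic}+b).$$
Call row $i$ *large* if $2dR_i\ge e^{1/\theta}b$, and let $V=\sum_{i\text{ large}}(2dR_i)^\theta$.

*Upper estimate.* We have $\Gamma_c(i,i)\le4\max(2dR_i,e^{1/\theta}b)$. Operator monotonicity, incoherence and $\sum_c\operatorname{tr}P_c\le s$ give
$$\sum_c\operatorname{tr}\big[P_c(Z_cZ_c^H)^\theta\big]\le\sum_c\operatorname{tr}[P_c\Gamma_c^\theta]\le4^\theta(\nu V+e\,s\,b^\theta).\tag{7}$$

*Lower estimate.* If $0\preceq M\preceq\Gamma$ and $\Gamma\succ0$, then $\operatorname{tr}M^\theta\ge\operatorname{tr}[M\Gamma^{\theta-1}]$. This follows from $(M+tI)^{\theta-1}\succeq(\Gamma+tI)^{\theta-1}$ as $t\downarrow0$. Also,
$$\|e_i^TZ_c\|_2^2\ge\frac{z_{ic}}{1+\theta}-\frac{\|e_i^TE_c\|_2^2}\theta.$$
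Since $\Gamma_c\succeq bI$, the error terms contribute at most $b^\theta$ in total. In a large row $b\le2d\,e^{-1/\theta}R_i$, so Lemma A.5 yields
$$T+b^\theta\ge\frac1{(1+\theta)^2}\sum_{i\text{ large}}\sum_cz_{ic}(2dR_{ic}+b)^{\theta-1}\ge\frac{1-C_0\theta}{(1+\theta)^2}\cdot\frac u{2d}\,V.\tag{8}$$

*Combining the estimates.* Take $\theta=\epsilon/C_1$, with $C_1=C_1(\Phi)\ge2$ so large that
$$4^\theta(1+\theta)^2\le(1+\epsilon/2)(1-C_0\theta).$$
Because $2d\nu/u\le(1-\epsilon)/2$, (8) bounds the right side of (7) by
$$\tfrac12(1-\epsilon/2)(T+b^\theta)+2e\,s\,b^\theta.$$
The same argument applies to the columns and $Q_c$. By (4) and Lemma A.4,
$$T\le(1-\epsilon/2)(T+b^\theta)+11\,s\,b^\theta,\qquad\text{so}\qquad T\le24\,s\,b^\theta/\epsilon.$$
Thus $\|\mathcal Z\|_F^2\le T^{1/\theta}\le(48s/\epsilon)^{1/\theta}\delta^2$, where we used $1/\theta\le2^{1/\theta}$. Letting $\delta\downarrow\|\mathcal E\|_F$ proves the first claim.

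For the second, take $v$ attaining $u$. The cascade with one copy of $v$ and all items single has load $\|\hat v\|_0/2$ and infinite gain. Apply Proposition 4.2 with $k=\|v\|_0$. $\square$

### A.5. Proofs for the Examples

#### A.5.1. Proof of Theorem 6.1

For the DFT, $u=q$ is the theorem of Donoho and Stark, and the bound on $A$ is Proposition 5.4. The rest concerns the DCT.

**(i) The uncertainty constant.** Since $q$ is a power of two, $t\mapsto\pm(2t+1)$ identifies the $q$ tube coordinates with the group $(\mathbb Z/4q)^\times/\{\pm1\}$. With $\zeta=e^{2\pi\mathrm i/(4q)}$,
$$\Phi_{ct}/\beta_c=\tfrac12\big(\zeta^{c(2t+1)}+\zeta^{-c(2t+1)}\big).$$
The Galois automorphisms $\zeta\mapsto\zeta^a$ therefore act on this matrix by translating $t$ in the group.

Fix $v\ne0$ and let $F=\operatorname{supp}\hat v$. Let $V_F$ be the span of the rows of $\Phi$ indexed by $F$, so $v\in V_F$. Call a set $J$ *feasible* if it contains the support of a nonzero vector of $V_F$. Equivalently, $(\Phi_{ct}/\beta_c)_{c\in F,\,t\notin J}$ has rank less than $|F|$. Automorphisms preserve rank, so translates of feasible sets are feasible.

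Take a minimal feasible $J\subseteq\operatorname{supp}v$. Its translates are also minimal, so each is the exact support of a vector in $V_F$. They cover the group. We can thus choose at least $q/|J|$ of them in succession, each containing a point not yet covered. The corresponding vectors are linearly independent, so $|F|\ge q/|J|\ge q/\|v\|_0$. Hence $u=q$, and Theorem 5.3 gives the upper bound on the exponent.

**(ii) The cascade.** Put $\phi_c=\pi c/(2q)$. At an odd frequency $c$, the transforms of $e_0$ and $e_{q/2-1}$ have magnitudes $\sqrt{2/q}\cos\phi_c$ and $\sqrt{2/q}\sin\phi_c$.

Let $J$ be the set of the $q/8$ odd frequencies below $q/4$. At $c\in J$, call the items of $e_{q/2-1}$ *weak* and those of $e_0$ *strong*. At frequency $q-c$ the two magnitudes are exchanged, and we exchange the names.

Set $g=(1-19\epsilon)^{-1}$, $N_0=1$ and $N_\ell=\lceil gN_{\ell-1}\rceil$. At each level $0\le\ell\le p$ take two classes, with vectors $2^{-\ell}e_0$ and $2^{-\ell}e_{q/2-1}$, each of multiplicity $N_\ell$. Pair every weak item of level $\ell<p$ with its own strong item of level $\ell+1$ at the same frequency. Discard the weak items of level $p$, and leave all other items single.

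In a pair at frequency $c\in J$ or $q-c$, the weak item is charged $(1-\psi(\phi_c))/2$ and the strong item $(1+\psi(\phi_c))/2$, where
$$\psi(\phi)=\frac{1-2\tan\phi}{1+2\tan\phi},\qquad\psi'(\phi)=\frac{-4}{(\cos\phi+2\sin\phi)^2}.$$
The function $\psi$ is convex on $[0,\pi/8]$. The angles $\phi_c$, $c\in J$, have mean $\pi/16$, and $\tan(\pi/16)<1/5$. By Jensen's inequality,
$$\Psi:=\sum_{c\in J}\psi(\phi_c)\ge\frac q8\cdot\frac37.$$
At each frequency, at most a fraction $1/g$ of the strong items of a class is paired. So every load is at most
$$\frac q2-\frac\Psi2\Big(1-\frac1g\Big)\le\frac q2\Big(1-\frac{57}{56}\epsilon\Big)<2\tau.$$

Since $N_\ell\le g^\ell/(19\epsilon)$, the size is $O(g^p)$ and the discarded energy is $O((g/4)^p)$. For $p\ge1$, level $0$ is kept and has energy $2$. The gain is therefore $\Omega((2/\sqrt g)^p)$. Proposition 4.2 with $k=1$ gives
$$A(\tau,s)=\Omega\big(s^{\log2/\log g-1/2}\big).$$
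By convexity, $\log g\le30\epsilon\log(30/11)$ for $\epsilon\le1/30$. Hence $\log2/\log g\ge1/(44\epsilon)$. $\square$

#### A.5.2. Proof of Proposition 6.2

Summing a geometric series gives
$$(-1)^{c-t}\Phi_{ct}=\frac1q\sum_{l=0}^{q-1}\exp\Big(\frac{2\pi\mathrm i}q\Big(l-\frac{q-1}2\Big)\Big(c-t+\frac12\Big)\Big).$$
This expresses $\Phi$ as a product of unitary matrices.

The identity $1/\sin(x-y)=2\mathrm ie^{\mathrm i(x+y)}/(e^{2\mathrm ix}-e^{2\mathrm iy})$ shows that $\Phi$ is a Cauchy matrix with distinct nodes, up to scaling rows and columns. All its square minors are therefore nonzero. Thus $\|v\|_0+\|\hat v\|_0\ge q+1$ for $v\ne0$, and $u=q$.

Given $\omega$, choose $t$ maximizing $\omega_t$. Let $v=e_t-e_{t+1}$, with the convention $e_q=-e_0$. Reading frequencies modulo $q$, for $1\le|j|\le q/2$ we have
$$\frac{|\hat v_{t+j}|}{|\hat v_t|}=\frac{|\cos(\pi j/q)|\,\sin^2\frac\pi{2q}}{\big|\sin\frac{\pi(2j+1)}{2q}\,\sin\frac{\pi(2j-1)}{2q}\big|}\le\frac{\pi^2}{4(4j^2-1)}\le\frac1{j^2}.$$
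For $|j|<q/2$ this uses $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. For $|j|=q/2$ the numerator vanishes. Therefore
$$K_2\le\Big(1+2\sum_{j\ge1}j^{-4/3}\Big)^{3/2}\le27,$$
and Theorem 5.2 gives $\tau^*\le243$. $\square$

#### A.5.3. Proof of Proposition 6.3

Given $\omega$, take $v=e_t$ with $\omega_t$ maximal. This gives $K_2\le(1+(q\tan\phi)^{2/3})^{3/2}=O(1+q\phi)$.

Conversely, take $\omega=\mathbf 1$ and any $2$-sparse unit vector $v$. Two distinct columns of $W$ agree in sign at exactly half of the coordinates. By the parallelogram law, at least $q/2$ entries of $Wv$ have modulus at least $q^{-1/2}$. At least $q/4$ of them lie outside the support of $v$. Hence
$$\|\hat v\|_{2/3}\ge(q/4)^{3/2}q^{-1/2}\sin\phi=\tfrac18q\sin\phi.$$
Together with $K_2\ge1$, this gives $K_2=\Theta(1+q\phi)$. Theorem 5.1 with $w=1$ completes the proof. $\square$
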